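# How Much of the Efficiency Gain Can Balancing Weights Reach with Time-to-Event Endpoints? Sharp Limits under a Known Cox Risk Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights adjust the log-rank test and the marginal hazard ratio for covariates without using outcomes, and they match linear augmentation to first order. We determine how much of the gain of optimal nonlinear augmentation such weights can reach. We assume simple randomization, no treatment effect, independent censoring, and a Cox model with known relative risks. The cumulative baseline hazard at the end of each subject's follow-up is known only to lie in an interval with endpoint ratio $K$. For $K\le 69$, one well-chosen balance constraint secures the fraction $(1+\sqrt K)^2/\{2(1+K)\}$ of the gain for every covariate distribution, and this constant cannot be improved. With Gaussian covariates and a common follow-up time, outcome-free weights that give up $d$ subjects of effective sample size obtain the full gain for at most $d$ constant baseline hazards, however they are constructed. For Gaussian covariates, the smallest worst-case fraction that such weights lose is $q(K)^{d+o(d)}$, where $q(K)$ is an explicit elliptic constant, and balancing $d$ explicit functions attains this rate. The one-constraint result rests on a sharp correlation inequality for expected martingale residuals, which also yields guarantees for published risk scores.

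## 1 Introduction

Prognostic baseline covariates can make a randomized trial more precise. For a time-to-event endpoint, the usual aim is to sharpen the log-rank test and the estimate of the marginal hazard ratio (HR) while leaving both targets unchanged.

One route is *augmentation*, which subtracts from the score the part that the covariates predict (Lu and Tsiatis, 2008; Ye, Shao and Yi, 2024). The best possible augmentation uses the conditional mean of the martingale residual given the covariates, and this function can be learned from the trial outcomes (Zhang, Wang and Xi, 2025). Zhou et al. (2026) learn it from external data instead. They show that, near the null, the relative variance reduction is the squared correlation between the resulting score and the residual in the trial.

A second route is *weighting*. Zhang, Chen, Du and Wang (2026), cited below as ZCDW, prove that stable balancing weights (SBW), entropy balancing and estimated propensity weights all reproduce linear augmentation to first order. Irish, Zubizarreta and Luedtke (2026) develop SBW for a range of estimands, and Lee, Kwon and Kim (2026) calibrate on survival predictions in externally controlled trials. The weights of ZCDW use no trial outcomes, so the balanced functions must be chosen in advance. ZCDW close with two questions about that choice: what richer bases can achieve, and how much a pre-specified prognostic score recovers. For a continuous endpoint with a constant treatment effect, one correct score is enough (Schuler et al., 2022), and an unknown intercept costs nothing. In a Cox model the baseline hazard takes the place of the intercept, and it changes the shape of the function that should be balanced. We know of no earlier bound on the resulting loss.

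In this paper, we study both questions in the model that ZCDW use to describe prognostic strength: a Cox model with independent censoring, under the null hypothesis and simple randomization. The relative risks are taken as known, and the cumulative baseline hazard at the end of follow-up lies in a known interval. We obtain three results. First, for intervals with endpoint ratio at most 69, we find the exact share of the gain that one constraint can guarantee over all covariate distributions. It is 90% when the baseline risk may be wrong by a factor of two in either direction. Second, for Gaussian covariates, no outcome-free weights satisfying the stability condition of ZCDW obtain the full gain at all baseline hazards in the interval. This covers approximate, kernel and randomized weights as well as exact calibration. Third, for Gaussian covariates we find the exact exponential rate at which the unavoidable loss falls as the weights become more variable, and a basis that attains it.

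The paper proceeds as follows. Section 2 sets up the trial and defines the cost and shortfall of a weighting scheme. Section 3 states the main results, Section 4 turns them into recommendations, and Section 5 discusses their scope. Proofs are in the Supplementary Material.

## 2 Background: Balancing Weights and the Attainable Gain

### 2.1 Trial setup, notation, and the risk model

Subject $i=1,\dots,n$ has treatment $A_i\in\{0,1\}$, covariates $X_i$, failure time $T_i^*$ and censoring time $C_i$. On the analysis period $[0,\tau]$, let $N_i(t)=\mathbf 1\{T_i^*\le t\wedge C_i\}$ and $Y_i(t)=\mathbf 1\{T_i^*\wedge C_i\ge t\}$.

**Condition 1 (Randomization and risk model).** *The $A_i$ are independent Bernoulli$(\pi)$, $0<\pi<1$, and independent of the i.i.d. triples $(X_i,T_i^*,C_i)$. The conditional hazard is $\lambda_0(t)R$, where $R=\exp(\eta^\top X)$ is nondegenerate and $\eta$ is known. The cumulative baseline hazard satisfies $0<\Lambda_0(\tau)<\infty$. The time $C$ is independent of $(X,T^*)$, and $\Pr(C\ge\tau)>0$.*

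We call $B=\Lambda_0(C\wedge\tau)$ the *exposure* of a subject. Fix $\eta$, the law of $X$, and a window $0<a_-<a_+$ with ratio $K=a_+/a_-$. Let $\mathcal P$ be the set of laws satisfying Condition 1 with $B\in[a_-,a_+]$ almost surely. The window accounts for both uncertainty about the baseline hazard and variation in follow-up. Write $P_a$ for the law with $C\equiv\tau$ and $\lambda_0\equiv a/\tau$. Our lower bounds use only these laws.

Put $\phi(s)=Ee^{-sR}$ and $p(s)=-\phi'(s)/\phi(s)$. The marginal cumulative hazard is $\Lambda(t)=-\log\phi\{\Lambda_0(t)\}$, and the martingale residual is $M=N(\tau)-\int_0^\tau Y\,d\Lambda$. A change of variable gives $E(M\mid X,C)=m_B(R)$, where

$$
m_a(r)=\int_0^a e^{-rs}\{r-p(s)\}\,ds=1-e^{-ra}-\int_0^a e^{-rs}p(s)\,ds. \tag{1}
$$

Hence $m=E(M\mid X)=\int m_a\,H(da)$, where $H$ is the law of $B$. We identify square-integrable functions of $X$ with their centered versions, and write $\langle\cdot,\cdot\rangle$ for covariance and $\|\cdot\|$ for standard deviation.

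The unadjusted log-rank score has asymptotic variance $\sigma^2_{\rm unadj}=\pi(1-\pi)EM^2$, where $EM^2=\Pr\{N(\tau)=1\}$. Augmenting it by the best function of $X$ lowers this to

$$
\sigma^2_{\rm opt}=\sigma^2_{\rm unadj}-\pi(1-\pi)\|m\|^2.
$$

We call the difference the *attainable gain*.

### 2.2 Outcome-free weights: cost and shortfall

For nonnegative weights $h_i=1+\xi_i$, the weighted log-rank score is

$$
\hat U_h=\frac1n\sum_i h_i\int_0^\tau\Big\{A_i-\frac{\sum_k h_kA_kY_k(t)}{\sum_k h_kY_k(t)}\Big\}\,dN_i(t).
$$

The weights are *outcome-free* if they are computed from $(A_i,X_i)_{i\le n}$ and, possibly, independent random numbers. The rule may use $\eta$, the law of $X$ and the window. The weights are *stable* if $Q_n=\sum_i\xi_i^2=O_p(1)$, which is the stability condition of ZCDW.

General weights need not give a normal limit. For a tight sequence $V_n\ge0$, we therefore let $\mathrm{AE}(V_n)$ be the supremum of $EV$ over all weak limits $V$ of subsequences.

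**Definition 2 (Cost and shortfall).** *The cost of stable weights is $\mathrm{AE}(Q_n)$. Their shortfall under $P$ is*

$$
\Delta(h,P)=\frac{\mathrm{AE}(n\hat U_h^2)-\sigma^2_{\rm opt}}{\sigma^2_{\rm unadj}-\sigma^2_{\rm opt}}.
$$

Thus $1-\Delta$ is the share of the attainable gain that the weights obtain. For weights with average one, the effective sample size is $n^2/\sum_ih_i^2=n-Q_n+o_p(1)$, so the cost is measured in subjects.

Let $f(X)=(f_1,\dots,f_d)^\top$ have nonsingular covariance $\Sigma$. ZCDW call stable weights *balancing-regular* for $f$ if, in each arm $j$,

$$
\xi_i=\{f(X_i)-\bar f_j\}^\top\hat\Sigma_j^{-1}(\bar f-\bar f_j)+\rho_i,\qquad \sum_i\rho_i^2=o_p(1). \tag{2}
$$

Here $\bar f$ is the pooled mean, and $\bar f_j,\hat\Sigma_j$ are the within-arm mean and covariance. SBW has this property, as do entropy and propensity weights under the conditions of their Proposition 3. We say that such weights *balance* $f$.

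By Theorem 4 of ZCDW, $\hat U_h$ then agrees up to $o_p(n^{-1/2})$ with the augmented score of Ye et al. (2024). So $\sqrt n\,\hat U_h$ is asymptotically normal with mean zero and variance $\sigma^2_{\rm unadj}-\pi(1-\pi)(\beta_1+\beta_0)^\top\Sigma(\beta_1+\beta_0)$. Under Condition 1, $\beta_1$ and $\beta_0$ are the slopes of $(1-\pi)M$ and $\pi M$ on $f$. Also, (2) gives $Q_n\to\chi^2_d$ in distribution. Balancing $d$ functions therefore has

$$
\text{cost } d,\qquad \Delta(h,P)=\frac{\operatorname{dist}^2(m,\operatorname{span}\{f_1,\dots,f_d\})}{\|m\|^2}. \tag{3}
$$

If some of the functions are redundant, we drop them.

## 3 Sharp Limits on Outcome-Free Balancing

### 3.1 A correlation inequality

The function $m_a$ depends on the exposure directly and through the changing composition of the risk set. Its direction nevertheless changes at a universally bounded speed.

**Theorem 3 (Correlation between exposures).** *For every nondegenerate positive random variable $R$ and all $a,b>0$,*

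$$
\operatorname{corr}\{m_a(R),m_b(R)\}\ge\frac{2\sqrt{ab}}{a+b}.
$$

*For each $a,b$, the right side is the infimum over laws of $R$ with three support points.*

No moment condition or restriction on the event rate is needed. With a common follow-up time, misjudging the baseline hazard by a factor of two loses at most $1/9$ of the attainable gain.

### 3.2 One constraint

Let $u_a=m_a/\|m_a\|$. Let $f^*$ be the element of smallest norm among the mixtures $\int u_a\,\mu(da)$, where $\mu$ ranges over probability measures on the window. This is the construction that Gastwirth (1966, 1985) uses for maximin efficiency robust tests. Theorem 3 lets us evaluate its worst case exactly.

**Theorem 4 (Exact guarantee for one constraint).** *Assume Condition 1. Among all single functions of $X$ that could be balanced, $f^*$ maximizes $\inf_{P\in\mathcal P}\{1-\Delta(h,P)\}$, and the maximum is $\|f^*\|^2$. If $K\le69$, then*

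$$
\inf_{\text{laws of }R}\|f^*\|^2=\frac{(1+\sqrt K)^2}{2(1+K)}. \tag{4}
$$

So the share in (4) is available for every covariate distribution. No rule for choosing one function guarantees more, even if it knows that distribution.

### 3.3 Many constraints and arbitrary weights

Write $\pi_0=3.14159\ldots$ to distinguish it from the allocation probability, and define

$$
q(K)=\exp\Big\{-2\pi_0\frac{I(1/K)}{I(\sqrt{1-K^{-2}})}\Big\},\qquad I(\lambda)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\lambda^2t^2)}}.
$$

This constant governs Zolotarev's problem

$$
z_d(K)=\min_{x_1,\dots,x_d\in[1,K]}\ \max_{x\in[1,K]}\ \prod_{j=1}^d\Big(\frac{x-x_j}{x+x_j}\Big)^2.
$$

We use the following classical facts. The minimum is attained at distinct nodes, given explicitly by elliptic functions, and it equals the Zolotarev number of $[-K,-1]$ and $[1,K]$ (Akhiezer, 1990; Wachspress, 2013). Moreover,

$$
q(K)^d\le z_d(K)\le4q(K)^d,\qquad q(K)\le\exp\{-\pi_0^2/\log(4K)\} \tag{5}
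$$

(Beckermann and Townsend, 2017, Section 3).

**Theorem 5 (Lower bound for all stable outcome-free weights).** *Assume Condition 1, and suppose that $R$ has a density $g_R$.*

*(a) Stable outcome-free weights have $\Delta(h,P_a)=0$ for only finitely many $a>0$. If their cost is at most $d$, there are at most $d$ such values.*

*(b) Suppose also that $\log g_R(r)=o(r)$ as $r\to\infty$, as holds for Gaussian $X$. For every $0<q'<q(K)$ there is $c>0$, depending only on $q'$, the window and the law of $R$, with the following property. For every integer $d\ge1$, all outcome-free weights of cost at most $d$ satisfy*

$$
\sup_{a_-\le a\le a_+}\Delta(h,P_a)\ge c\,(q')^d.
$$

The weights here need not balance any function exactly, and they need not be linear in the imbalance. The only unknown in the family $\{P_a\}$ is one exponential rate.

To match the bound, let $Z_b(r)=1-e^{-br}$, the predicted risk at exposure $b$.

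**Theorem 6 (A basis attaining the rate).** *Assume Condition 1 and let $d\ge2$. Put $\gamma=a_-/d$ and $b_j=\gamma+x_j$, where $x_1,\dots,x_{d-1}$ are the Zolotarev nodes rescaled to $[a_--\gamma,a_+-\gamma]$. Weights that balance $m_{a_-},Z_{b_1},\dots,Z_{b_{d-1}}$ have cost at most $d$ and satisfy*

$$
\sup_{P\in\mathcal P}\Delta(h,P)\le C_K\,d^4q(K)^d,
$$

*where $C_K$ depends only on $K$, and not on the law of $R$.*

Under the assumptions of Theorem 5(b), the two theorems give

$$
\lim_{d\to\infty}\Big\{\inf_{h:\ \mathrm{cost}\le d}\ \sup_{P\in\mathcal P}\Delta(h,P)\Big\}^{1/d}=q(K),
$$

where the infimum is over outcome-free weights. As $\varepsilon\to0$, a worst-case shortfall of $\varepsilon$ therefore needs $\{1+o(1)\}\log(1/\varepsilon)/\log\{1/q(K)\}$ constraints. Regularized or kernel weights of the same cost cannot improve the leading constant.

### 3.4 Extension to the marginal Cox score

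Let $\hat\theta_h$ be the root of the weighted Cox score with treatment as the only regressor. Under Condition 1, all stable weights satisfy

$$
\sqrt n\,\hat\theta_h=\sqrt n\,\hat U_h/\sigma^2_{\rm unadj}+o_p(1). \tag{6}
$$

The divisor does not depend on the weights. Every statement about shortfall therefore also holds for the marginal log HR.

## 4 Practical Recommendations

### 4.1 Which functions to balance

The constant in Theorem 6 is crude for small $d$. Theorem 3 gives more useful numbers in that range, and it also covers Framingham-type scores, which have the form $Z_b$.

**Proposition 7 (Simple choices).** *Let $P\in\mathcal P$.*

*(a) Balancing $m_b$ with $b=\sqrt{a_-a_+}$ gives $\Delta\le\{(\sqrt K-1)/(\sqrt K+1)\}^2$.*

*(b) If $K\le69$, balancing $m_{b_1},\dots,m_{b_d}$ with $b_j=a_-K^{(2j-1)/(2d)}$ gives*

$$
\Delta\le\frac{2(1+K)}{(1+\sqrt K)^2}\tanh^2\frac{\log K}{4d}.
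$$

*(c) If the window lies in $[b/k,kb]$ and $F=EZ_b(R)$, balancing $Z_b$ gives*

$$
\sqrt\Delta\le\frac{k-1}{k+1}+\frac F{2-F}.
$$

**Table 1.** Guaranteed share of the attainable gain for every law of $R$ (percent, rounded down), and the rate constant.

| $K$ | $f^*$ (sharp) | Midpoint $m_b$ | Two constraints | Three constraints | $q(K)$ |
|---|---|---|---|---|---|
| 2 | 97.1 | 97.0 | 99.2 | 99.6 | 0.007 |
| 4 | 90.0 | 88.8 | 96.7 | 98.5 | 0.028 |
| 9 | 80.0 | 75.0 | 91.0 | 95.9 | 0.064 |
| 16 | 73.5 | 64.0 | 84.8 | 92.9 | 0.093 |

As an example of (c), take a score with correct relative risks and an average predicted risk of 20%. Suppose that its exposure is within a factor of two of every subject's exposure in the trial. Then it secures at least 80% of what any function of the covariates could.

The raw risk factors carry no such guarantee. Let $X$ be Gaussian with $\operatorname{Var}(\log R)=v$. By dominated convergence, $m_a/a\to R-ER$ in $L^2$ as $a\to0$. The share obtained by balancing $X$ under $P_a$ thus tends to $\operatorname{corr}^2(\log R,R)=v/(e^v-1)$. This is 58% at $v=1$ and tends to zero as $v$ grows.

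### 4.2 Early censoring

A window with $a_->0$ excludes very early dropout. If the censoring distribution can be anticipated, a slightly weaker guarantee holds with no window.

**Proposition 8 (Arbitrary known censoring).** *Assume Condition 1. Let $\Lambda_*$ be a planned cumulative baseline hazard, and let $H_*$ be the law of $\Lambda_*(C\wedge\tau)$. Suppose that either $\Lambda_*\le\Lambda_0\le k\Lambda_*$ throughout $[0,\tau]$, or $\Lambda_0\le\Lambda_*\le k\Lambda_0$ throughout. Then balancing $\int m_a\,H_*(da)$ gives $\Delta\le(1-1/k)^2$.*

### 4.3 Estimated functions

The functions $m_a$ and $f^*$ depend on the law of $R$, which can be estimated from baseline data alone.

**Proposition 9 (Plug-in constraints).** *Assume Condition 1, and let $f$ be bounded with nonsingular covariance. Let $\hat f$ be computed without treatment labels, with $\max_i|\hat f(X_i)|=O_p(1)$ and $n^{-1}\sum_i|\hat f(X_i)-f(X_i)|^2=o_p(1)$. Then SBW for $\hat f$ is balancing-regular for $f$. In particular, the law of $R$ may be replaced by its empirical law in all the functions above.*

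This also shows that the obstruction in Theorem 5 comes from ignoring outcomes. In the family $\{P_a\}$, let $\hat a$ solve $1-\phi(\hat a)=n^{-1}\sum_iN_i(\tau)$. Then $m_{\hat a}\to m_a$ uniformly, in probability. SBW for $m_{\hat a}$ has cost one and shortfall zero for every $a$, and it needs only the blinded event count.

## 5 Discussion

ZCDW showed that weighting reproduces linear augmentation. The results here mark how far that equivalence extends toward optimal augmentation. For Gaussian covariates a gap remains for all stable outcome-free weights, even when the relative risks are known exactly. In the model studied here, Table 1 shows that two or three pre-specified constraints recover most of the gain over wide windows.

Several restrictions should be kept in view. We work under simple randomization and the null hypothesis, and the benchmark is the optimally augmented log-rank score. If the Cox model holds only conditionally on an external score, the results apply with $X=\log R$, and the benchmark becomes the best function of that score. Errors in the relative risks are not covered. The sample size tends to infinity before $d$ does, and weights with diverging cost lie outside Theorem 5. For a bounded risk score with a density, our only lower bound for general weights is Theorem 5(a).

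Two questions remain open: the value of the infimum in (4) for large $K$, and the best constant in Proposition 8.

# Supplementary Material

## S1 Reduction to an approximation problem

For centered $f$, put

$$
S_n(f)=\{n\pi(1-\pi)\}^{-1/2}\sum_i(A_i-\pi)h_if(X_i),\qquad \|f\|_h^2=\mathrm{AE}\{S_n(f)^2\}.
$$

For outcome-free weights, these quantities do not depend on $\lambda_0$ or on the censoring law.

**Lemma S1.** *Assume Condition 1, and let the weights be stable and outcome-free. Let $e_1,\dots,e_D$ be orthonormal.*

*(a) $\Delta(h,P)=\|m\|_h^2/\|m\|^2$.*

*(b) Every subsequence has a further subsequence along which $(S_n(e_1),\dots,S_n(e_D),Q_n)$ converges weakly to $(W+\Xi,Q)$, where $W\sim N(0,I_D)$ and $|\Xi|^2\le Q$.*

*(c) If the cost is at most $d$, then $\|\cdot\|_h$ is a seminorm and $\|f\|_h\le(1+\sqrt d)\|f\|$. For $D\ge d$, we have $\sum_k\|e_k\|_h^2\ge(\sqrt D-\sqrt d)^2$.*

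*Proof.* (a) Let $\hat\Lambda$ be the pooled Nelson–Aalen estimator, let $\hat\pi(t)=\sum_iA_iY_i(t)/\sum_iY_i(t)$, and put $\hat O_i=\int_0^\tau(A_i-\hat\pi)(dN_i-Y_i\,d\hat\Lambda)$. Lemma S3 of ZCDW states that, if $Q_n=O_p(1)$ and $EY(\tau)>0$, then

$$
\hat U_h=\hat U_{\rm unadj}+n^{-1}\sum_i\xi_i\hat O_i+o_p(n^{-1/2}).
$$

We also use the standard expansion $\hat U_{\rm unadj}=n^{-1}\sum_i(A_i-\pi)M_i+o_p(n^{-1/2})$ (Ye et al., 2024).

Uniform consistency of $\hat\pi$ and $\hat\Lambda$ gives $\max_i|\hat O_i-(A_i-\pi)M_i|=o_p(1)$. Since $n^{-1/2}\sum_i|\xi_i|\le Q_n^{1/2}$, we may replace $\hat O_i$ by $(A_i-\pi)M_i$. Given all treatments, covariates and weights, the sum $n^{-1/2}\sum_i\xi_i(A_i-\pi)\{M_i-m(X_i)\}$ has mean zero and variance $O(Q_n/n)$. Therefore

$$
\sqrt n\,\hat U_h=n^{-1/2}\sum_i(A_i-\pi)\{M_i-m(X_i)\}+\sqrt{\pi(1-\pi)}\,S_n(m)+o_p(1).
$$

The first sum has bounded terms. By the conditional Lindeberg theorem it converges to $N(0,\sigma^2_{\rm opt})$, independently of any subsequential limit of $S_n(m)$. Taking second moments of the limits proves (a).

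(b) Split $h_i=1+\xi_i$. The part coming from 1 converges to $W$ by the central limit theorem. By Cauchy–Schwarz, the squared length of the other part is at most $Q_n$ times the largest eigenvalue of

$$
\{n\pi(1-\pi)\}^{-1}\sum_i(A_i-\pi)^2e(X_i)e(X_i)^\top.
$$

This matrix tends to $I_D$, and tightness gives the claim.

(c) The map $S_n$ is linear, so Minkowski's inequality for joint subsequential limits gives the seminorm property. In (b) we have $E|\Xi|^2\le d$. Hence $(E|W+\Xi|^2)^{1/2}$ lies between $\sqrt D-\sqrt d$ and $\sqrt D+\sqrt d$, which gives both bounds. ∎

## S2 The correlation inequality and its consequences

**Roadmap.** Step 1 records elementary facts. Step 2 compares $m_b-m_a$ with $m_a$ pointwise, which gives Theorem 3 in Step 3. Step 4 proves Theorem 4, and Step 5 proves Propositions 7 and 8.

### Step 1 – Elementary facts

The function $p$ is positive and strictly decreasing, because $-p'(s)$ is the variance of $R$ under the law tilted by $e^{-sR}$. Also $\int_0^ap=-\log\phi(a)<\infty$. By (1), $m_a$ is bounded and strictly increasing in $r$.

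Write $\dot m_s(r)=e^{-rs}\{r-p(s)\}$, so that $E\dot m_s(R)=0$ and $Em_a(R)=0$. On the window $|\dot m_s|\le1/a_-+p(a_-)$, so $a\mapsto m_a$ is Lipschitz there in the supremum norm. Direct calculation gives

$$
m_a=Z_a+\int_0^aZ_s\,p(s)\,ds+\log\phi(a),\qquad \frac{\dot m_s(r)}{\phi(s)}=-\frac{d}{ds}\frac{e^{-rs}}{\phi(s)}. \tag{S1}
$$

For a bounded nondecreasing function $\psi$,

$$
\langle\dot m_s,\psi\rangle=E\big[e^{-sR}\{R-p(s)\}\{\psi(R)-\psi(p(s))\}\big]\ge0. \tag{S2}
$$

Taking $\psi=m_b$ shows that $\langle m_a,m_b\rangle$ is nondecreasing in each argument.

Finally, we use the standard argument behind the Kantorovich inequality. For nonzero $x,y$ and $k\ge1$,

$$
\langle y-x,kx-y\rangle\ge0\quad\Longrightarrow\quad\operatorname{corr}(x,y)\ge\frac{2\sqrt k}{1+k}. \tag{S3}
$$

Indeed, the premise says that $(1+k)\langle x,y\rangle\ge k\|x\|^2+\|y\|^2$, and the right side is at least $2\sqrt k\|x\|\|y\|$. The conclusion implies $1-\operatorname{corr}^2(x,y)\le\{(k-1)/(k+1)\}^2$.

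### Step 2 – A pointwise comparison

**Lemma S2.** *Let $0<a<b$ and $w=m_b-m_a$. There is $r_0>0$ with $w(r_0)=0$ such that, for all positive $r\ne r_0$,*

$$
0\le\frac{w(r)}{m_a(r)-m_a(r_0)}\le\frac{b-a}a.
$$

*Proof.* The function

$$
e^{ra}w(r)=1-e^{-r(b-a)}-\int_a^be^{-r(s-a)}p(s)\,ds
$$

is strictly increasing in $r$. Since $w(r)=\int_a^be^{-rs}\{r-p(s)\}ds$, it is negative at $p(b)$ and positive at $p(a)$. So $w$ has a unique zero $r_0=p(s_0)$, with $a<s_0<b$, and $w(r)$ has the sign of $r-r_0$.

Write

$$
w(r)=(r-r_0)\int_a^be^{-rs}ds+\int_a^be^{-rs}\{r_0-p(s)\}\,ds.
$$

Because $w(r_0)=0$, the last integral equals

$$
\int_a^b\big\{e^{-(r-r_0)s}-e^{-(r-r_0)s_0}\big\}e^{-r_0s}\{r_0-p(s)\}\,ds.
$$

The factor $r_0-p(s)$ has the sign of $s-s_0$, so this integral has the sign opposite to $r-r_0$. Hence

$$
0\le\frac{w(r)}{r-r_0}\le\int_a^be^{-rs}ds\le(b-a)e^{-ra}.
$$

Next,

$$
m_a(r)=(r-r_0)\int_0^ae^{-rs}ds-\int_0^ae^{-rs}\{p(s)-r_0\}\,ds.
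$$

For $s\le a$ we have $p(s)\ge r_0$, so the second term, with its minus sign, is nondecreasing in $r$. Therefore

$$
\frac{m_a(r)-m_a(r_0)}{r-r_0}\ge\int_0^ae^{-rs}ds\ge ae^{-ra}.
$$

Dividing the two bounds proves the lemma. ∎

### Step 3 – Proof of Theorem 3

The case $a=b$ is trivial, so let $k=b/a>1$. Lemma S2 gives $w^2\le(k-1)w\{m_a-m_a(r_0)\}$ pointwise. Since $Ew(R)=0$, we obtain $\|w\|^2\le(k-1)\langle w,m_a\rangle$. This is the premise of (S3) with $x=m_a$ and $y=m_b$.

For sharpness, put $J_a(r)=(1-e^{-ar})/r$ and fix $0<r_1<1<r_2$. Let $\omega_1=1$ and $\omega_2=k$. Give $r_l$ the probability

$$
\frac{\varepsilon\,\omega_l}{\{(r_l-1)J_a(r_l)\}^2},\qquad l=1,2,
$$

and put the remaining mass at 1. As $\varepsilon\to0$, we have $p=1+O(\varepsilon)$ uniformly on $[0,b]$. For $c\in\{a,b\}$, it follows that $m_c(1)=O(\varepsilon)$ and $m_c(r_l)\to(r_l-1)J_c(r_l)$. With $t_l=J_b(r_l)/J_a(r_l)$,

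$$
\operatorname{corr}(m_a,m_b)\to\frac{t_1+kt_2}{\sqrt{(1+k)(t_1^2+kt_2^2)}}.
$$

Now let $r_1\to0$ and $r_2\to\infty$. Then $t_1\to k$ and $t_2\to1$, and the limit is $2\sqrt k/(1+k)$. ∎

### Step 4 – Proof of Theorem 4

The mixtures of the $u_a$ form a compact convex set, so $f^*$ exists. It is nonzero by Theorem 3, and $\langle f^*,u_a\rangle\ge\|f^*\|^2$ throughout the window. For $m=\int m_a\,H(da)$, this gives

$$
\|f^*\|\,\|m\|\ge\langle f^*,m\rangle\ge\|f^*\|^2\int\|m_a\|\,H(da)\ge\|f^*\|^2\|m\|. \tag{S4}
$$

By (3), balancing $f^*$ obtains a share of at least $\|f^*\|^2$.

Conversely, let $\|f\|=1$. If $\langle f,u_a\rangle$ vanishes somewhere in the window, the worst share is zero. Otherwise it has constant sign, say positive, and $\min_a\langle f,u_a\rangle\le\langle f,f^*\rangle\le\|f^*\|$. This proves the first assertion.

For (4), put $x=\frac12\log(a/\sqrt{a_-a_+})$, which ranges over $[-\ell,\ell]$ with $\ell=\frac14\log K$. In this coordinate the bound of Theorem 3 is $\operatorname{sech}(x-y)$. Hence

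$$
\|f^*\|^2\ge\min_\mu\mathcal E(\mu,\mu),\qquad \mathcal E(\mu,\mu')=\iint\operatorname{sech}(x-y)\,\mu(dx)\,\mu'(dy).
$$

The kernel is positive semidefinite, because $1/(a+b)=\int_0^\infty e^{-ar}e^{-br}dr$.

Let $\mu_0$ put mass $1/2$ at each of $\pm\ell$, and let $c=\cosh\ell$. Then

$$
U(x)=\int\operatorname{sech}(x-y)\,\mu_0(dy)=\frac{c\cosh x}{\cosh^2x+c^2-1}.
$$

The reciprocal of $U$ is convex in $\cosh x\in[1,c]$. So the minimum of $U$ is either $U(0)=1/c$ or $U(\ell)=c^2/(2c^2-1)$. It is $U(\ell)$ whenever $(c-1)(c^2-c-1)\le0$, that is, whenever $c\le(1+\sqrt5)/2$. This holds for $K\le69$.

In that range, every $\mu$ satisfies

$$
\mathcal E(\mu,\mu)\ge2\mathcal E(\mu,\mu_0)-\mathcal E(\mu_0,\mu_0)\ge U(\ell)=\frac{(1+\sqrt K)^2}{2(1+K)}.
$$

In the other direction, $\|f^*\|^2\le\|(u_{a_-}+u_{a_+})/2\|^2=(1+\langle u_{a_-},u_{a_+}\rangle)/2$. Along the three-point laws of Step 3, this tends to the same value. ∎

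### Step 5 – Proofs of Propositions 7 and 8

*Proposition 7(a).* Suppose that the window lies in $[b/k,kb]$. By Theorem 3,

$$
\langle m,u_b\rangle\ge\frac{2\sqrt k}{1+k}\int\|m_a\|\,H(da)\ge\frac{2\sqrt k}{1+k}\|m\|. \tag{S5}
$$

Take $k=\sqrt K$ and apply (3).

*Proposition 7(b).* Each $a$ in the window is within a factor $K^{1/(2d)}$ of some $b_j$. By Theorem 3, the distance from $m_a$ to the span is at most $\|m_a\|\tanh\{\log K/(4d)\}$. Integrate over $H$, use $\int\|m_a\|H(da)\le\|m\|/\|f^*\|$ from (S4), and apply (4).

*Proposition 7(c).* By (S1), after centering,

$$
Z_b-\phi(b)m_b=\phi(b)\int_0^b\{1/\phi(s)-1\}\,\dot m_s\,ds,
$$

where the coefficients are nonnegative. Also by (S1), $m_b-Z_b$ is bounded and nondecreasing. By (S2), these two functions have nonnegative covariance.

Apply (S3) with $x=\phi(b)m_b$, $y=Z_b$ and ratio $1/\phi(b)=1/(1-F)$. It gives $\operatorname{dist}(u_b,\operatorname{span}Z_b)\le F/(2-F)$. Now project $m$ on $u_b$, and use (S5) and the triangle inequality. ∎

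*Proposition 8.* Let $\alpha$ and $\beta$ be the smaller and larger of $\Lambda_0(C\wedge\tau)$ and $\Lambda_*(C\wedge\tau)$, so that $\alpha\le\beta\le k\alpha$. Take two values $(\alpha,\beta)$ and $(\alpha',\beta')$, and put $w=m_\beta-m_\alpha$ and $w'=m_{\beta'}-m_{\alpha'}$. We claim that

$$
\langle w,w'\rangle\le(k-1)\{\langle m_\alpha,w'\rangle+\langle m_{\alpha'},w\rangle\}. \tag{S6}
$$

If $w$ or $w'$ is zero, this follows from (S2). Otherwise let $r_0'\le r_0$ be the zeros of $w'$ and $w$, relabeling if necessary. The products $\{m_\alpha-m_\alpha(r_0')\}w'$ and $\{m_{\alpha'}-m_{\alpha'}(r_0)\}w$ are nonnegative everywhere. By Lemma S2 and monotonicity of $m_\alpha$ and $m_{\alpha'}$:

- for $r>r_0$, $ww'$ is at most $k-1$ times the first product;
- for $r<r_0'$, $ww'$ is at most $k-1$ times the second product;
- for $r_0'\le r\le r_0$, $ww'\le0$.

Taking expectations over $R$ proves (S6).

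Average (S6) over two independent copies of $C$. Let $x$ and $y$ be the averages of $m_\alpha$ and $m_\beta$, which are $m$ and the balanced function in some order. We obtain $\|y-x\|^2\le2(k-1)\langle x,y-x\rangle$. Then (S3), with $2k-1$ in place of $k$, gives $\Delta\le(1-1/k)^2$. ∎

## S3 The optimal rate

**Roadmap.** Step 1 proves Theorem 5(a) by linear independence. Step 2 finds exponentials whose Gram matrix is well enough conditioned, and Step 3 uses them to prove Theorem 5(b). Steps 4 and 5 prove Theorem 6 by exponential approximation.

### Step 1 – Proof of Theorem 5(a)

The $m_a$, $a>0$, are linearly independent. To see this, suppose that $\sum_kc_km_{a_k}(R)=0$ almost surely, with distinct $a_k$. The function $\sum_kc_km_{a_k}(r)$ is analytic on $(0,\infty)$ and vanishes on a set of positive Lebesgue measure, so it vanishes identically. By (1), it is the Laplace transform of a finite signed measure with an atom $-c_k$ at $a_k$. Hence every $c_k=0$.

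Fix a subsequence along which $Q_n$ converges weakly to some $Q$. Suppose that the shortfall vanishes at $D$ distinct values $a_k$. By Lemma S1(a), $S_n(m_{a_k})\to0$ in probability, and the same holds for an orthonormal basis of their span. Lemma S1(b) then gives $\Xi=-W$, so $Q$ is stochastically at least $\chi^2_D$. This cannot hold for all $D$. If the cost is at most $d$, it gives $D\le EQ\le d$. ∎

### Step 2 – A Gram matrix bound

**Lemma S3.** *Assume the tail condition of Theorem 5(b). Fix $\gamma>0$ and put $K'=(a_++\gamma)/(a_-+\gamma)$. There is $c>0$ such that, for every $D\ge1$, some points $b_0<\dots<b_D$ in the window satisfy*

$$
E\Big(\sum_{k=0}^Dv_ke^{-b_kR}\Big)^2\ge\frac{c\,q(K')^D}{D+1}\,|v|^2\qquad\text{for all }v\in\mathbb R^{D+1}.
$$

*Proof.* Choose $x_0<\dots<x_D$ in $[a_-+\gamma,a_++\gamma]$ to maximize $\prod_{k<l}|x_k-x_l|/(x_k+x_l)$, and set $b_k=x_k-\gamma$. Each $x_k$ maximizes this product when the others are held fixed. Therefore

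$$
\prod_{l\ne k}\Big(\frac{x_k-x_l}{x_k+x_l}\Big)^2=\max_x\prod_{l\ne k}\Big(\frac{x-x_l}{x+x_l}\Big)^2\ge z_D(K')\ge q(K')^D.
$$

Let $L_{kl}=1/(x_k+x_l)$. Cauchy's determinant formula gives

$$
(L^{-1})_{kk}=2x_k\prod_{l\ne k}\Big(\frac{x_k+x_l}{x_k-x_l}\Big)^2.
$$

Hence $\lambda_{\min}(L)\ge1/\operatorname{tr}(L^{-1})\ge q(K')^D/\{2(D+1)(a_++\gamma)\}$.

By the tail condition, $g_R(r)\ge e^{-2\gamma r}$ for all $r$ beyond some $r_1$. The expectation in the lemma is thus at least

$$
\int_{r_1}^\infty\Big(\sum_kv_ke^{-x_kr}\Big)^2dr=\sum_{k,l}v_ke^{-x_kr_1}L_{kl}\,v_le^{-x_lr_1}\ge e^{-2(a_++\gamma)r_1}\lambda_{\min}(L)\,|v|^2.\qquad∎
$$

### Step 3 – Proof of Theorem 5(b)

By continuity of $q$, choose $\gamma$ with $q(K')>q'$. Let $\varepsilon^2=\sup_a\Delta(h,P_a)$, the supremum being over the window. Since $\|m_a\|^2\le EM^2\le1$ under $P_a$, Lemma S1(a) gives $\|m_a\|_h\le\varepsilon$ there.

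Take $D=d+1$ and the points of Lemma S3. For $k=1,\dots,D$, define the centered functions

$$
g_k=\frac{e^{-b_0R}}{\phi(b_0)}-\frac{e^{-b_kR}}{\phi(b_k)}=\frac{m_{b_k}}{\phi(b_k)}-\frac{m_{b_0}}{\phi(b_0)}-\int_{b_0}^{b_k}m_s\,d\{1/\phi(s)\}.
$$

The second equality follows from (S1) by integration by parts. Since $\|\cdot\|_h$ is a continuous seminorm and $1/\phi$ is increasing, $\|g_k\|_h\le2\varepsilon/\phi(a_+)$.

Let $G$ be the Gram matrix of $g_1,\dots,g_D$. In $\sum_kv_kg_k$, the coefficient of $e^{-b_kR}$ has absolute value at least $|v_k|$. Lemma S3 therefore gives $\lambda_{\min}(G)\ge c\,q(K')^D/(D+1)$.

The functions $e_k=\sum_l(G^{-1/2})_{kl}g_l$ are orthonormal, and $\sum_l|(G^{-1/2})_{kl}|\le\{D/\lambda_{\min}(G)\}^{1/2}$. By Lemma S1(c),

$$
\frac1{4D}\le(\sqrt D-\sqrt d)^2\le\sum_k\|e_k\|_h^2\le\frac{D^2}{\lambda_{\min}(G)}\cdot\frac{4\varepsilon^2}{\phi(a_+)^2}.
$$

Thus $\varepsilon^2\ge c'(d+2)^{-4}q(K')^d$, with $c'>0$ independent of $d$ and of the weights. Since $q(K')>q'$, the polynomial factor can be absorbed. ∎

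### Step 4 – Approximating one exponential by others

The next lemma is a standard contour argument from Müntz approximation (see Newman, 1974).

**Lemma S4.** *Let $x_j>0$ be finitely many distinct points, and put $\Psi(\zeta)=\prod_j(\zeta-x_j)/(\zeta+x_j)$. For every $x>0$ there are real $c_j$ with*

$$
\sup_{r\ge0}\Big|e^{-xr}-\sum_jc_je^{-x_jr}\Big|\le|\Psi(x)|.
$$

*Proof.* The claim is trivial if $x$ is a node. Otherwise, closing the contour in the right half-plane gives

$$
\frac{\Psi(x)}{2\pi_0}\int_{-\infty}^\infty\frac{e^{-iyr}}{\Psi(iy)}\,\frac{2x}{x^2+y^2}\,dy=e^{-xr}-\sum_j\frac{2x\Psi(x)}{\Psi'(x_j)(x^2-x_j^2)}\,e^{-x_jr}.
$$

Since $|\Psi(iy)|=1$, the left side has modulus at most $|\Psi(x)|$. ∎

### Step 5 – Proof of Theorem 6

We use twice the following fact: if $|\psi_1'|\le\psi_2'$, then $\|\psi_1(R)\|\le\|\psi_2(R)\|$. It holds because a variance is half the mean squared difference of two independent copies.

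Let $V$ be the span of the balanced functions. Put

$$
K''=\frac{a_+-\gamma}{a_--\gamma}=K+\frac{K-1}{d-1},\qquad \varepsilon^2=z_{d-1}(K'').
$$

For $s$ in the window, apply Lemma S4 at $x=s-\gamma$ and multiply by $se^{-\gamma r}$. Since $Z_s'(r)=se^{-sr}$, we get

$$
\Big|Z_s'-\sum_j\frac{sc_j}{b_j}Z_{b_j}'\Big|\le\frac{a_+\varepsilon}\gamma Z_\gamma'.
$$

Hence $\operatorname{dist}(Z_s,V)\le(a_+\varepsilon/\gamma)\|Z_\gamma\|$.

By (S1), $m_a-m_{a_-}=Z_a-Z_{a_-}+\int_{a_-}^aZ_s\,p(s)\,ds$ up to a constant. As $m_{a_-}\in V$ and $p$ is decreasing,

$$
\operatorname{dist}(m_a,V)\le\frac{a_+\varepsilon}\gamma\{2+a_+p(a_-)\}\,\|Z_\gamma\|.
$$

To remove the dependence on the law of $R$, note that

$$
m_\gamma'(r)=\gamma e^{-\gamma r}+\int_0^\gamma se^{-sr}p(s)\,ds\ge\{1+\gamma p(a_-)/2\}\,Z_\gamma'(r).
$$

It follows that $\{2+a_+p(a_-)\}\|Z_\gamma\|\le(2a_+/\gamma)\|m_\gamma\|$. Thus $\operatorname{dist}(m_a,V)\le2\varepsilon(a_+/\gamma)^2\|m_\gamma\|$.

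The same bound holds for the mixture $m$. Also $\|m\|\ge\|m_\gamma\|$, because $\langle m_a,m_b\rangle$ is nondecreasing in each argument. By (3) and (5),

$$
\Delta\le16(Kd)^4q(K'')^{d-1}.
$$

Finally, $\log q$ is Lipschitz on $[K,2K-1]$, and $K''-K=(K-1)/(d-1)$. So $q(K'')^{d-1}$ is at most $q(K)^d$ times a constant depending only on $K$. ∎

## S4 The marginal Cox root and estimated functions

*Proof of (6).* Let $\hat\pi_\vartheta(t)=e^\vartheta\sum_ih_iA_iY_i(t)/\sum_ih_ie^{\vartheta A_i}Y_i(t)$. The weighted Cox score equals $\hat U_h$ at $\vartheta=0$, and its derivative is

$$
-n^{-1}\sum_ih_i\int_0^\tau\hat\pi_\vartheta(1-\hat\pi_\vartheta)\,dN_i.
$$

Stability gives $n^{-1}\sum_i|\xi_i|=o_p(1)$. The derivative therefore converges in probability, uniformly near zero, to a continuous function with value $-\sigma^2_{\rm unadj}$ at zero. The score is monotone, and $\hat U_h=O_p(n^{-1/2})$ by the expansion of ZCDW quoted in Lemma S1. The mean value theorem now gives (6). ∎

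*Proof of Proposition 9.* Put $\epsilon_i=\hat f(X_i)-f(X_i)$. Given all data other than the labels, $n^{-1/2}\sum_i(A_i-\pi)(\epsilon_i-\bar\epsilon)$ has mean zero and variance $o_p(1)$. So the imbalances of $\hat f$ and $f$ differ by $o_p(n^{-1/2})$. Their within-arm covariances differ by $o_p(1)$.

It follows that the linear expressions in (2) for $\hat f$ and for $f$ differ by a vector whose sum of squares is $o_p(1)$. The expression for $\hat f$ is uniformly $o_p(1)$, so it gives positive weights and equals the SBW solution with probability tending to one. This proves the first claim.

For the second, let $\hat p$ be computed from the empirical law of $R$. Almost surely, $\hat p\to p$ pointwise and $\int_0^a\hat p\to\int_0^ap$. Scheffé's lemma and (1) give $\hat m_a\to m_a$ uniformly in $r$ and in bounded $a$. This covers all the functions except $f^*$.

On the window, the $u_a$ form a compact set in the supremum norm, so their empirical Gram kernel converges uniformly. Let $\hat\mu$ be the empirical minimizing mixture, and put $\tilde f=\int u_a\,\hat\mu(da)$. Then $\|\tilde f\|\to\|f^*\|$, and the projection inequality gives

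$$
\|\tilde f-f^*\|^2\le\|\tilde f\|^2-\|f^*\|^2\to0.
$$

Uniform convergence of the kernel transfers this to the empirical norm. The estimated $f^*$ differs from $\tilde f$ by $o_p(1)$ uniformly, which completes the proof. ∎
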